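# A SHORT PROOF OF THE SEMI-LOCAL CONVERGENCE OF THE NEWTON–POTRA METHOD UNDER ω-CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros, Shakhno, Shunkin and Yarmola on the semi-local convergence of the Newton–Potra method under ω-conditions on the derivative and the divided difference. The hypotheses and constants are unchanged. A single estimate, which does not involve the computed iterates, gives both the invertibility of the iteration operators and the uniqueness of the solution in the closed convergence ball. Under the same ω-conditions, the proof also yields a weaker convergence criterion, which needs no bound on the distance to the third starting point.

2020 *Mathematics Subject Classification*: 65H10, 65J15, 49M15.

*Key words and phrases*: Newton–Potra method, divided difference, nondifferentiable operator, semi-local convergence.

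## 1. Introduction

We are concerned with the equation

$$H(x)\equiv F(x)+Q(x)=0. \tag{1.1}$$

Throughout, $E_1,E_2$ are Banach spaces, $D\subseteq E_1$, the map $F:D\to E_2$ is Fréchet-differentiable, and $Q:D\to E_2$ is continuous. A first-order divided difference of $Q$ is also given, that is, a family of bounded linear operators $Q(x;y):E_1\to E_2$ with

$$Q(x;y)(x-y)=Q(x)-Q(y),\qquad x,y\in D.$$

To solve (1.1) without differentiating $Q$, Cătinaş [3] used the operator $F'(x_n)+Q(x_n;x_{n-1})$ in place of the derivative in Newton's method. Treating $Q$ by Potra's three-point formula [7] instead gives the Newton–Potra method

$$\begin{aligned}
x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad n\ge0,\\
A_n&=F'(x_n)+Q(x_n;x_{n-1})+C_n,\\
C_n&=Q(x_{n-2};x_n)-Q(x_{n-2};x_{n-1}),
\end{aligned}\tag{1.2}$$

with starting points $x_{-2},x_{-1},x_0\in D$.

This method was analysed under Lipschitz-type conditions in [2, 9] and under ω-conditions by Shakhno and Yarmola [10]. Argyros, Shakhno, Shunkin and Yarmola [1] weakened the assumptions of [10]. Their proof, the only one of their theorem known to us, follows the scheme of Hernández and Rubio [5, 6], in which the steps are shown by induction to decrease geometrically. A recent abstract form of this summation argument is [8, Lemma 3.1].

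We keep the geometric induction and simplify the operator estimates, which make up most of the proof in [1]. There, each of the three divided differences in $A_n$ is compared with its counterpart in $A_0$, and a further operator is constructed and inverted to prove uniqueness. Here we estimate $F'(z)+Q(x;y)-A_0$ once, for three independent points of the ball. Taking $z=x$ gives the invertibility of $A_n$, because $C_n$ is small wherever $x_{n-2}$ lies. Letting $z$ run from $y$ to $x$ gives uniqueness.

## 2. Semi-local convergence

We write $U(x,r)$ and $\overline{U(x,r)}$ for the open and closed balls with centre $x$ and radius $r$. Two textbook facts will be used.

The first is the Banach lemma: if $\|A-I\|\le p<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-p)$.

The second is the mean value inequality (see [4, (8.5.1)]). Let the segment $[y,x]$ lie in $D$, let $L$ be a bounded linear operator, and let $\|F'(y+t(x-y))-L\|\le g(t)$ on $[0,1]$ with $g$ nondecreasing. Then

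$$\|F(x)-F(y)-L(x-y)\|\le\|x-y\|\int_0^1g(t)\,dt.$$

**THEOREM 2.1** ([1, Theorem 2.1]). *Let $A_0$ be invertible, and for all $x,y,u,v\in D$ let*

$$\|A_0^{-1}(F'(x)-F'(x_0))\|\le\omega_1^0(\|x-x_0\|), \tag{2.1}$$

$$\|A_0^{-1}(Q(x;y)-Q(u;v))\|\le\omega_2^0(\|x-u\|,\|y-v\|). \tag{2.2}$$

*Given $\alpha,\beta\ge0$, put*

$$\psi_0(r)=\omega_1^0(r)+\omega_2^0(r,r+\alpha)+\omega_2^0(r+\alpha+\beta,r)+\omega_2^0(r+\alpha+\beta,r+\alpha).$$

*Let $r_0$ be the least positive root of $\psi_0(r)=1$, and for all $x,y,u,v\in D_0=D\cap U(x_0,r_0)$ let*

$$\|A_0^{-1}(F'(x)-F'(y))\|\le\omega_1(\|x-y\|), \tag{2.3}$$

$$\|A_0^{-1}(Q(x;y)-Q(u;v))\|\le\omega_2(\|x-u\|,\|y-v\|). \tag{2.4}$$

*The functions $\omega_2^0,\omega_2:\mathbb R_+^2\to\mathbb R_+$ are continuous and nondecreasing in each variable. The functions $\omega_1^0,\omega_1$ are positive and nondecreasing on $[0,R]$, with $R$ defined below. Each of the latter two satisfies $\omega(tr)\le h(t)\omega(r)$ for $t\in[0,1]$, $r\in[0,R]$, and we set $\Phi=\int_0^1h(t)\,dt$. Let $\eta>0$ and*

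$$\|A_0^{-1}H(x_0)\|\le\eta,\qquad\|x_0-x_{-1}\|\le\alpha,\qquad\|x_{-1}-x_{-2}\|\le\beta. \tag{2.5}$$

*Put*

$$\gamma=\Phi\omega_1(\eta)+\max\{\omega_2(\eta,\eta)+\omega_2(0,\eta),\ \omega_2^0(\eta,\alpha)+\omega_2^0(0,\alpha)\}.$$

*Assume that*

$$r\Bigl(1-\frac{\gamma}{1-\psi_0(r)}\Bigr)=\eta \tag{2.6}$$

*has a root exceeding $\max\{\eta,\alpha,\beta\}$, and that the least such root $R$ satisfies*

$$\psi_0(R)<1,\qquad\delta=\frac{\gamma}{1-\psi_0(R)}<1,\qquad\overline{U(x_0,R)}\subset D.$$

*Then (1.1) has exactly one solution $x^*$ in $\overline{U(x_0,R)}$. The iterates $x_n$, $n\ge0$, of (1.2) are all defined, lie in $U(x_0,R)$, and tend to $x^*$.*

*Proof.* Multiplying $F$, $Q$ and $Q(\cdot\,;\cdot)$ by $A_0^{-1}$ changes neither the iterates nor the solutions, so we may take $A_0=I$. Put $B=\overline{U(x_0,R)}$ and

$$q=\omega_1^0(R)+\omega_2^0(R,R+\alpha)+\omega_2^0(0,\alpha),\qquad p=q+\omega_2^0(0,\eta). \tag{2.7}$$

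Since $\eta<R$, monotonicity gives $p\le\psi_0(R)<1$ and $R<r_0$. Together with $\alpha<R$ and (2.6), this shows that

$$B\cup\{x_{-1}\}\subset D_0,\quad p<1,\quad0<\delta<1,\quad\gamma\le\delta(1-p),\quad\eta\le(1-\delta)R. \tag{2.8}$$

The two terms of $C_n$ have the same first argument, so (2.2) gives

$$\|C_n\|\le\omega_2^0(0,\|x_n-x_{n-1}\|) \tag{2.9}$$

whenever $x_{n-2},x_{n-1},x_n\in D$. As $I=F'(x_0)+Q(x_0;x_{-1})+C_0$, inequalities (2.1), (2.2) and (2.9) yield the basic estimate

$$\|F'(z)+Q(x;y)-I\|\le q\qquad\text{for all }x,y,z\in B. \tag{2.10}$$

We show by induction that $s_n=x_{n+1}-x_n$ is defined and $\|s_n\|\le\delta^n\eta$. For $n=0$ this is (2.5). Suppose it holds for $s_0,\dots,s_n$. Summing, we get $\|x_k-x_0\|\le(1-\delta^k)R<R$ for $0\le k\le n+1$. By (2.9) and (2.10),

$$\|A_{n+1}-I\|\le q+\|C_{n+1}\|\le p,$$

so $A_{n+1}$ is invertible and $\|A_{n+1}^{-1}\|\le1/(1-p)$. Since $H(x_n)=-A_ns_n$,

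$$H(x_{n+1})=\bigl[F(x_{n+1})-F(x_n)-F'(x_n)s_n\bigr]+\bigl[Q(x_{n+1};x_n)-Q(x_n;x_{n-1})-C_n\bigr]s_n.$$

By (2.3) and the mean value inequality, the first bracket has norm at most $\|s_n\|\int_0^1\omega_1(t\eta)\,dt\le\Phi\omega_1(\eta)\|s_n\|$. For $n=0$, the second has norm at most $\omega_2^0(\eta,\alpha)+\omega_2^0(0,\alpha)$ by (2.2). For $n\ge1$, all its points lie in $D_0$, and (2.4) bounds its norm by $\omega_2(\eta,\eta)+\omega_2(0,\eta)$. Hence

$$\|H(x_{n+1})\|\le\gamma\|s_n\|,\qquad\|s_{n+1}\|\le\frac{\gamma}{1-p}\|s_n\|\le\delta^{n+1}\eta,$$

and the induction is complete.

Thus $\sum\|s_n\|<\infty$ and $H(x_n)\to0$. So $x_n$ tends to some $x^*\in B$, and $H(x^*)=0$ by continuity. Finally, (2.10) and the mean value inequality with $L=I-Q(x;y)$ give

$$\|H(x)-H(y)-(x-y)\|\le q\|x-y\|,\qquad x,y\in B. \tag{2.11}$$

Since $q<1$, the map $H$ is one-to-one on $B$. ∎

The quantities $\beta$, $\psi_0$ and $r_0$ served only to obtain (2.8), so the same argument proves more.

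**THEOREM 2.2.** *Let $A_0$ be invertible, $\|A_0^{-1}H(x_0)\|\le\eta$ with $\eta>0$, and $\|x_0-x_{-1}\|\le\alpha$. Let (2.1), (2.2) hold on $D$ and (2.3), (2.4) on some set $D_0\subseteq D$, with nonnegative functions that are nondecreasing in each variable. Define $\gamma$ as above, but with $\int_0^1\omega_1(t\eta)\,dt$ in place of $\Phi\omega_1(\eta)$. Suppose that $R$ and $\delta$ satisfy (2.8), where $B=\overline{U(x_0,R)}$ and $q,p$ are given by (2.7). Then the conclusions of Theorem 2.1 hold, and*

$$\|x_n-x^*\|\le\min\Bigl\{\frac{\delta^n\eta}{1-\delta},\ \frac{\|A_0^{-1}H(x_n)\|}{1-q}\Bigr\},\qquad n\ge0.$$

*Proof.* After (2.8), the preceding proof uses only the present assumptions, provided the integral of $\omega_1(t\eta)$ is left unestimated. The first error bound follows by summing $\|s_k\|\le\delta^k\eta$ over $k\ge n$. The second follows from (2.11) with $x=x_n$ and $y=x^*$. ∎

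**REMARK 2.3.** The proof in [1] estimates separately the distances from $A_0$ to $A_1$, to $A_n$, and to the operator

$$T=\int_0^1F'(x^*+t(x^{**}-x^*))\,dt+Q(x^{**};x^*)$$

associated with a second solution $x^{**}$. These three computations are replaced by (2.10). The operator $T$ is not needed, the distance from $x_{n-2}$ to $x_{-2}$ is never estimated, and the residual is expanded once rather than twice.

The pairing (2.9) already occurs in the residual and uniqueness estimates of [1], and the number $q$ appears there as the bound for $\|I-A_0^{-1}T\|$. The observation added here is that they also control every $A_n$. Deducing injectivity from (2.11) is the familiar step in the proof of the inverse function theorem.

The shorter argument replaces $\psi_0(R)$ by $p$. If $\omega_2^0(s,t)=c+k(s+t)$ with $c,k\ge0$, then

$$\psi_0(R)-p=k(4R+2\alpha+2\beta-\eta).$$

So the two constants agree when $k=0$, and $p$ is strictly smaller when $k>0$.

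## 3. Numerical example

The following example shows that Theorem 2.2 is strictly more general than Theorem 2.1. Let $E_1=E_2=D=\mathbb R$ and

$$F(x)=x+\frac{x^2}{20},\qquad Q(x)=\frac{(1+x)|x|}{20}.$$

The function $H$ is not differentiable at its zero $x^*=0$. We use the divided difference

$$Q(x;y)=\int_0^1\varphi(tx+(1-t)y)\,dt,\qquad\varphi(z)=\frac{\operatorname{sgn}z+2|z|}{20}.$$

It equals $(1+x+y)/20$ for $x,y>0$, and for all $x,y,u,v$ it satisfies

$$|Q(x;y)-Q(u;v)|\le\frac{2+|x-u|+|y-v|}{20}.$$

Take $x_0=1/4$, $x_{-1}=1/2$ and any $x_{-2}\ge5$. Then $A_0=11/10$ and $A_0^{-1}H(x_0)=43/176$. In Theorem 2.2 we may therefore choose $D_0=\mathbb R$, $\alpha=\eta=1/4$ and

$$\omega_1^0(t)=\omega_1(t)=\frac t{11},\qquad\omega_2^0(s,t)=\omega_2(s,t)=\frac{2+s+t}{22}.$$

For $R=\delta=1/2$ we find

$$q=\frac{13}{44},\qquad p=\frac{35}{88},\qquad\gamma=\frac5{22}<\frac{53}{176}=\delta(1-p),\qquad\eta=(1-\delta)R.$$

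Thus (2.8) holds. The iterates, beginning with $x_1=1/176$, converge to $0$, which is the only solution in $[-1/4,3/4]$.

Theorem 2.1 does not cover these starting points for any choice of the ω-functions. It requires $R>\beta\ge9/2$, while (2.2) with $x=y=x_0+R$ and $u=v=x_0$ forces $\omega_2^0(R,R)\ge R/11$. Hence $\psi_0(R)\ge3R/11>1$.

## 4. Conclusions

The convergence theorem of [1] follows from one estimate on the ball and one expansion of the residual, once the Newton–Potra operator is written as the operator of Cătinaş plus a small correction. Under conditions (2.1)–(2.4), the same argument gives the weaker criterion (2.8), in which the starting point $x_{-2}\in D$ enters only through $A_0$.
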